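\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Tr{\operatorname{Tr}}
\def\nnz{\operatorname{nnz}}
\def\tO{\widetilde{O}}

\begin{document}

\title{How Small Can Online Sketching Hashing Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Online sketching hashing (OSH) and its faster variant FROSH learn hash functions from a stream of $d$-dimensional points. They use $O(d\ell)$ words to reach accuracy about $1/\ell$, which is essentially optimal for approximating the covariance matrix. However, hashing needs only the principal component scores of the points. We determine the memory needed to learn these scores, up to logarithmic factors. First, we construct a one-pass learner that matches the score accuracy of OSH and FROSH, for every code length, with $\tO(\ell^2)$ bits. Earlier techniques give $\tO(\min\{d\ell,\ell^3\})$. Second, for $\ell\le d$ we prove that every randomized learner needs $\Omega(\ell^2)$ bits. This holds from a single hash bit up to a constant fraction of the code length at which centered data need no training. Third, we prove that deterministic learners need $\Omega(d\ell)$ bits. Thus randomization can replace the factor $d$ in the memory by $\ell$, and by nothing essentially smaller.
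\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\begin{table}[h]
\centering
\caption{Main notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Description\\\midrule
$a_i$, $A$, $\mu$ & The $i$-th point (a column vector), the $n\times d$ matrix with rows $a_i^T$, and the mean point\\
$\bar A$, $G$ & The matrix with rows $(a_i-\mu)^T$, and its Gram matrix $\bar A\bar A^T$\\
$r$, $1/\ell$, $s$ & The code length, the accuracy, and the memory in bits\\
$\|\cdot\|$, $\|\cdot\|_F$ & The spectral (or Euclidean) norm and the Frobenius norm\\
$\lambda_i(\cdot)$, $\sigma_i(\cdot)$ & The $i$-th largest eigenvalue and singular value, taken as zero beyond the dimension\\
$\tO(\cdot)$ & A bound up to a power of $\log(nd\ell)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
\IEEEPARstart{H}{ashing} replaces each data point by a short binary code, so that similar points can be found quickly. A standard unsupervised choice takes the signs of the leading principal component scores, possibly after a rotation~\cite{gong}. Online Sketching Hashing (OSH)~\cite{leng} learns such codes in one pass from a Frequent Directions (FD) sketch~\cite{liberty} with $\ell$ rows. Chen, Yang, Zhao, King and Lyu~\cite{chen} put random Hadamard transforms in front of FD. Their algorithm, FROSH, lowers the sketching time from $O(nd\ell)$ to $\tO(nd+n\ell^2)$. It keeps the $O(d\ell)$ words of OSH.

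This memory appears to be final for two reasons. First, a covariance sketch of this accuracy needs $\Omega(d\ell)$ bits~\cite{glpw}. Second, the matrix of principal directions already has $dr$ entries~\cite{mcj}. Neither reason applies to hashing. A hash function is handed the point that it must encode, and it never has to print a direction in $\R^d$. Indeed, a random projection followed by FD, as in~\cite{gpp}, stores only $\tO(\ell^3)$ numbers. To our knowledge, $\tO(\min\{d\ell,\ell^3\})$ is the best bound available from earlier work, and no lower bound was known for this task.

We show that the answer is $\widetilde\Theta(\ell^2)$ in the regime $\ell\le d$ of~\cite{chen}. Our contributions are as follows.
\begin{compactitem}
\item First, we construct Layered Online Sketching Hashing (LOSH). It gives the score guarantee that follows from the covariance bounds of OSH and FROSH, using $\tO(\ell^2)$ bits. For $n\ge\ell^2$, its training time is within the bound of FROSH (Theorem~\ref{thm:upper}).
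\item Second, we prove that every randomized learner needs $\Omega(\ell^2)$ bits, for all code lengths $1\le r\le c\min\{d,\ell^2\}$. Longer codes therefore save essentially no memory anywhere in this range (Theorem~\ref{thm:lower}).
\item Third, we prove that deterministic learners need $\Omega(d\ell)$ bits. Among them, OSH is optimal up to the word length (Theorem~\ref{thm:det}).
\end{compactitem}

Section~2 states the problem and discusses earlier work. Section~3 describes LOSH and states the theorems. Section~4 contains the proofs, and Section~5 concludes.

\section{Problem Definition and Related Work}

\subsection{Notations and Problem Definition}
Table~\ref{tab:notation} lists our notation. A hash function has the form $h(a)=\operatorname{sgn}f(a)$, where $f:\R^d\to\R^r$ is an \emph{encoder}. Its \emph{score matrix} $Y\in\R^{n\times r}$ has rows $f(a_i)^T$. A \emph{rank-$r$ truncation} of a positive semidefinite (PSD) matrix keeps $r$ leading eigenpairs and discards the others. Exact Principal Component Analysis (PCA) makes $YY^T$ a rank-$r$ truncation of $G$. We measure the backward error in this condition.

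\begin{definition}\label{def:acc}
The matrix $Y$ is \emph{$\eta$-accurate for $G$} if $YY^T$ is a rank-$r$ truncation of some PSD matrix $\widetilde G$ with $\|\widetilde G-G\|\le\eta$.
\end{definition}

Like the trace objective optimized in~\cite{chen,leng}, this condition is invariant under rotations of the $r$ scores. An $\eta$-accurate $Y$ is clearly $(\eta+\|G-G'\|)$-accurate for any other $G'$. Weyl's inequality gives
\begin{equation}\label{eq:weak}
\|G-YY^T\|\le\lambda_{r+1}(G)+2\eta .
\end{equation}
Suppose that $\Gamma=\lambda_r(G)-\lambda_{r+1}(G)>2\eta$. By the $\sin\Theta$ theorem~\cite{dk}, the leading rank-$r$ spectral projectors of $G$ and $\widetilde G$ differ by at most $\eta/(\Gamma-\eta)$ in norm. Hence the truncation $G_r$ of $G$ satisfies
\begin{equation}\label{eq:gap}
\|G_r-YY^T\|\le\eta+\|G\|\,\eta/(\Gamma-\eta).
\end{equation}

\begin{definition}\label{def:learner}
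A \emph{learner with $s$ bits} reads $a_1,\dots,a_n$ once and keeps an $s$-bit state between points. Each new state is an arbitrary function of the old state, the point, its index, and a random string. The final state and the random string determine an encoder. The learner has \emph{accuracy $1/\ell$} if, for every $A$ with integer entries in $[-d^3,d^3]$, the score matrix is $(\Tr G/\ell)$-accurate for $G$ with probability at least $2/3$.
\end{definition}

Our lower bounds allow free randomness and nonlinear encoders. Our algorithm pays for the seeds that it stores, and its encoder is linear in $a-\mu$.

\subsection{Online Sketching Hashing}
OSH and FROSH maintain $B\in\R^{\ell\times d}$ and use $f(a)=W^T(a-\mu)$, where $W$ holds $r$ leading eigenvectors of $B^TB$. Their analyses bound $\|\bar A^T\bar A-B^TB\|$. The bound for OSH is $2\Tr G/\ell$. The bound for FROSH is $\tO(1/\ell)\Tr G$ when the stream has sufficiently many blocks of comparable mass~\cite[Theorem~1]{chen}. The next lemma converts these bounds into score accuracy $10/\ell$ and $\tO(1/\ell)$, respectively.

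\begin{lemma}\label{lem:cov}
If $\|\bar A^T\bar A-B^TB\|\le\eta$, then $\bar AW$ is $5\eta$-accurate for $G$.
\end{lemma}

\subsection{Other Sketches and Lower Bounds}
The closest earlier work is by Ghashami, Perry and Phillips~\cite{gpp}. For shift-invariant kernels, they map each point to $\tO(\ell^2)$ random features and run FD there. This approximates the Gram matrix from a sketch of $\tO(\ell^3)$ numbers. With a random projection as the feature map, their method applies to our problem. Two-sided sketches were used to estimate eigenvalues in~\cite{an,sw}. The sketch of~\cite{sw} has $O(\ell^4)$ entries and meets a stronger, Frobenius-normalized error bound. We share its observation that small eigenvalues need less relative accuracy.

Our construction uses the randomized range finder~\cite{hmt}, sketching bounds in terms of stable rank~\cite{cnw}, and the idea of deflating a matrix before sketching it, as in Hutch++~\cite{hutch}. The new parts are the nesting that lets all deflations happen after one pass, and the final PCA step.

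For short codes, our lower bound adapts an idea from~\cite{woodruff,px}, where later rows amplify one earlier row. Those arguments read an explicit direction from the output, whereas we can read only scores. For long codes, we prove a matrix form of the gap-Hamming bound of Chakrabarti and Regev~\cite{cr}. Selecting nearly orthogonal vectors from a large set follows~\cite{cr,vidick,sherstov}, and the rounding of scores follows~\cite{ak}. One-way bounds for matrix products~\cite{cw} do not suffice here, because the encoder sees the early points again.

\section{Our Proposal}

\subsection{Motivation and LOSH}
Suppose that $\Tr G=1$. Projecting to $m$ random coordinates perturbs $G$ by roughly $\sqrt{\|G\|/m}+1/m$. Removing $k$ random combinations of the points lowers $\|G\|$ to about $1/k$, after which $\ell^2/k$ coordinates suffice. This suggests storing the $k$-th combination with only $\ell^2/k$ coordinates. The total is then about $\ell^2\log\ell$.

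Fix $q=4^J\ge4$, which will be $\tO(\ell)$. For the levels $j=0,\dots,J$, put
\[
k_j=4^j,\qquad d_j=q^2/k_j .
\]
We use the following independent random maps.
\begin{compactitem}
\item $\Phi_0\in\R^{d_0\times d}$ is a CountSketch~\cite{ccf}. Each column has one entry $\pm1$. The positions are pairwise independent and, independently of them, the signs are four-wise independent.
\item For $j\ge1$, $\Phi_j\in\R^{d_j\times d_{j-1}}$ is a subsampled randomized Hadamard transform. It flips signs independently and applies the orthogonal Hadamard matrix. It then keeps one independent uniform coordinate from each consecutive group of four, multiplied by $2$. Thus $\|\Phi_j\|=2$ and $\E\,\Phi_j^T\Phi_j=I$.
\end{compactitem}
Let $\psi_j(a)=\Phi_j\cdots\Phi_0a$ and $\psi(a)=(\psi_0(a);\dots;\psi_J(a))\in\R^D$, where $D\le4q^2/3$. Put $p=2\lceil2\ln q\rceil$.

\begin{algorithm}[h]
\caption{LOSH: the training pass}\label{alg:train}
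\begin{algorithmic}[1]
\STATE At each level $j$, create $d_j$ reservoirs. Give each its own two independent matrices $R,R'\in\{\pm1\}^{k_j\times D}$ with $2p$-wise independent uniform entries. Set $Z'_j=0$.
\FOR{$i=1,\dots,n$}
\STATE Compute $x_i=\psi(a_i)$ and draw a fresh uniform $\xi_i\in\{\pm1\}^q$. Let $\xi_i^{(j)}$ be its first $k_j$ entries.
\STATE Update the running sums of $x_i$, $\|x_i\|^2$ and $\xi_i$. For each $j$, add $\xi_i^{(j)}\psi_j(a_i)^T$ to $Z'_j$.
\STATE Let $\bar x_i$ be the mean of $x_1,\dots,x_i$. Set $g_i=\sqrt{(i-1)/i}\,(x_i-\bar x_{i-1})$, with $g_1=0$, and $t_i=\sum_{i'\le i}\|g_{i'}\|^2$.\label{step:center}
\STATE If $g_i\ne0$, overwrite each reservoir with $(Rg_i,R'g_i,\|g_i\|^2)$, independently with probability $\|g_i\|^2/t_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Let $X_j$ have rows $\psi_j(a_i-\mu)^T$, let $X=[X_0,\dots,X_J]$, and put $t=\|X\|_F^2$. These matrices are used only in the analysis.
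\begin{compactitem}
\item Let $S_j$ have columns $\xi_i^{(j)}$. The state determines $Z_j=S_jX_j=Z_j'-(\sum_i\xi_i^{(j)})\psi_j(\mu)^T$.
\item Step~\ref{step:center} is the online centering of~\cite{leng} with chunks of one point. It gives $\sum_ig_ig_i^T=X^TX$ and $t_n=t$. At the end, each reservoir independently represents a vector $g$, equal to $g_i$ with probability $\|g_i\|^2/t$.
\end{compactitem}
\end{remark}

\subsection{Building the Encoder}
Let the columns of $V_j$ be an orthonormal basis of the row space of $Z_j$, and put $P_j=V_jV_j^T$. For $x=(x^{(0)};\dots;x^{(J)})\in\R^D$, define a linear map $M^T$ by
\begin{equation}\label{eq:M}
M^Tx=\Big(V_0^Tx^{(0)};\ \big(V_j^T\Phi_j(I-P_{j-1})x^{(j-1)}\big)_{j=1}^J\Big).
\end{equation}
It has $K\le\sum_jk_j\le4q/3$ outputs. Also $\|M\|\le2$, since $\|M^Tx\|^2\le\|P_0x^{(0)}\|^2+4\sum_{j<J}\|(I-P_j)x^{(j)}\|^2$.

The feature matrix $F=XM$ will satisfy $FF^T\approx G$. It remains to run PCA on $F$, although $M$ is known only after the points are gone. The reservoirs serve this purpose. At level $j$ they estimate $F^TF$ by
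\begin{equation}\label{eq:Chat}
\widehat C_j=\frac1{d_j}\sum_{\text{reservoirs}}\frac{vv'^T+v'v^T}{2},\qquad
v=\frac{\sqrt t\,M^TR^TRg}{k_j\|g\|},\qquad v'=\frac{\sqrt t\,M^TR'^TR'g}{k_j\|g\|}.
\end{equation}
This estimate is suited to eigenvalues near $\tau_j=4t/k_j$. Put $\beta=(\ln q)^{c_0}$ for a large absolute constant $c_0$, and $\delta_j=\sqrt{\beta k_j/q}$. Call level $j$ \emph{usable} if $\delta_j\le1/10$.

\begin{algorithm}[h]
\caption{LOSH: the encoder}\label{alg:enc}
\begin{algorithmic}[1]
\STATE If $t=0$, return $f=0$. If $r\ge K$, return $f(a)=M^T\psi(a-\mu)$, padded with zeros.
\STATE Choose the first usable level $j$ with $\lambda_r(\widehat C_j)\ge\tau_j$. If there is none, choose the last usable level.\label{step:choose}
\STATE Let $W$ hold $r$ leading eigenvectors of $\widehat C_j$. Return $f(a)=W^TM^T\psi(a-\mu)$.
\end{algorithmic}
\end{algorithm}

\subsection{Space and Time}\label{sec:cost}
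Each level stores $O(k_jd_j)=O(q^2)$ numbers. The maps $\Phi_j$ take $O(q^2+\log d)$ bits, and each of the $O(q^2)$ reservoirs needs a seed of $O(\log^2q)$ bits.

On the inputs of Definition~\ref{def:learner}, the state can be stored exactly. The entries of $\Phi_j$ for $j\ge1$ are $\pm d_j^{-1/2}$, and $d_j$ is a power of four. We recover $t_i$ as $\sum_{i'\le i}\|x_{i'}\|^2-i\|\bar x_i\|^2$. Since~\eqref{eq:Chat} ignores the scale of $g$, a reservoir may use $(i-1)x_i-\sum_{i'<i}x_{i'}$ in place of $g_i$. Every stored number is then a dyadic rational with $O(\log(nd)+\log^2q)$ bits. The state has $\tO(q^2)$ bits in total.

We count time in real arithmetic, with the usual cost for an SVD, as in~\cite{chen}. Apart from overwrites, a point costs $O(\nnz(a_i))+\tO(q^2)$. The first positive $t_i$ is at least $1/2$, because $\psi_0(a_i)$ is integral. So a reservoir is overwritten at most $1+\ln(2t)=\tO(1)$ times in expectation. An overwrite at level $j$ costs $\tO(k_jq^2)$, and all overwrites together cost $\tO(q^4)$. With $M$ kept in the form~\eqref{eq:M}, Algorithm~\ref{alg:enc} takes $\tO(q^4)$ time and $\tO(q^2)$ words.

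\subsection{Distributed LOSH}
Two states can be merged if they use the same $\Phi_j,R,R'$ and otherwise independent coins. Suppose that they have point counts $n',n''$, means $\bar x',\bar x''$ and masses $t',t''$. We add their running sums and their matrices $Z'_j$, and form the centering correction $g=\sqrt{n'n''/(n'+n'')}\,(\bar x'-\bar x'')$ used in~\cite{chen}. Each reservoir keeps its first content, its second content, or the sketch of $g$, with probabilities proportional to $t'$, $t''$ and $\|g\|^2$. The analysis needs only that the reservoirs sample, by squared norm, from vectors whose outer products sum to $X^TX$. It therefore applies to any split of the data among $\omega$ machines, with $\tO(\omega\ell^2)$ bits of communication.

\subsection{Analysis}
We write $x\lesssim y$ when $x\le(\ln q)^{O(1)}y$, with an absolute exponent. The first result says that the $O(q)$ features retain the Gram matrix.

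\begin{lemma}[Features]\label{lem:feat}
With probability at least $0.95$, we have $t\lesssim\Tr G$ and $\|FF^T-G\|\lesssim\Tr G/q$.
\end{lemma}

\begin{theorem}[LOSH]\label{thm:upper}
For every $\ell\ge2$ there is $q=\tO(\ell)$ such that, for every $A$ and every $r$, the scores of LOSH are $(\Tr G/\ell)$-accurate for $G$ with probability at least $0.9$. On the inputs of Definition~\ref{def:learner}, its state has $\tO(\ell^2)$ bits and its expected training time is $O(\nnz(A))+\tO(n\ell^2+\ell^4)$. Encoding a point $a$ takes $O(\nnz(a)+r)+\tO(\ell^2)$ time.
\end{theorem}

\begin{theorem}[Randomized learners]\label{thm:lower}
There are absolute constants $c,\ell_0>0$ with the following property. If $\ell_0\le\ell\le\min\{n,d\}$ and $1\le r\le c\min\{d,\ell^2\}$, then every learner with accuracy $1/\ell$ uses $\Omega(\ell^2)$ bits.
\end{theorem}

\begin{theorem}[Deterministic learners]\label{thm:det}
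If $\ell_0\le\ell\le\min\{n,d\}$ and $1\le r\le d/20$, then every deterministic learner with accuracy $1/\ell$ uses $\Omega(d\ell)$ bits.
\end{theorem}

\begin{remark}
We comment on the scope of the lower bounds.
\begin{compactitem}
\item All hard inputs have mean zero. For such data, the range of $r$ in Theorem~\ref{thm:lower} is optimal up to a constant. If $r\ge d$, the identity is an exact encoder. If $r\ge6\ell^2$, a CountSketch with $r$ rows has accuracy $1/\ell$ by~\eqref{eq:cs} and Markov's inequality. Neither needs training.
\item Suppose that $r>\ell/10^4$, which includes the choice $\ell=2r$ in the experiments of~\cite{chen}. Then the proof of Theorem~\ref{thm:lower} uses only the weaker guarantee~\eqref{eq:weak}. It also gives $\Omega(\ell^2/P)$ bits for learners with $P$ passes.
\end{compactitem}
\end{remark}

\section{Theoretical Proof}

\subsection{Preliminaries}
We begin with two standard probabilistic tools. The first is a form of Rudelson's lemma~\cite{rudelson}.

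\begin{lemma}\label{lem:rud}
Let $u_1,\dots,u_N$ be independent bounded random vectors. If $\alpha\ge\|\sum_i\E u_iu_i^T\|$ and $\gamma\ge8\ln(2N)\,\E\max_i\|u_i\|^2$, then
$\E\|\sum_i(u_iu_i^T-\E u_iu_i^T)\|\le\gamma+\sqrt{\alpha\gamma}$.
\end{lemma}
\begin{proof}
For symmetric $m\times m$ matrices $H_i$ and independent signs $\varepsilon_i$, we have $\E\|\sum_i\varepsilon_iH_i\|\le(2\ln(2m)\|\sum_iH_i^2\|)^{1/2}$~\cite[Theorem~4.1.1]{tropp}. Call the desired expectation $z$. Symmetrize, and apply this inequality in the span of the $u_i$. With Cauchy--Schwarz,
\[
z\le2\sqrt{2\ln(2N)}\ \E\Big[\max_i\|u_i\|\,\Big\|\sum_iu_iu_i^T\Big\|^{1/2}\Big]\le\sqrt{\gamma(z+\alpha)} .
\]
Solving for $z$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:max}
Let $N\le q^2$. If each of $u_1,\dots,u_N$ is a vector-valued polynomial of degree at most two in $2p$-wise independent uniform signs, then $\E\max_i\|u_i\|^2\le ep^2\max_i\E\|u_i\|^2$.
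\end{lemma}
\begin{proof}
The polynomial $\|u_i\|^p$ has degree at most $2p$, so its expectation is the same as for independent signs. Bonami's inequality gives $\|\phi\|_{L_p}\le(p-1)\|\phi\|_{L_2}$ for scalar polynomials $\phi$ of degree at most two~\cite[Theorem~9.21]{odonnell}. The triangle inequality in $L_{p/2}$ then gives $(\E\|u_i\|^p)^{2/p}\le p^2\E\|u_i\|^2$. Finally, $\E\max_i\|u_i\|^2\le(\sum_i\E\|u_i\|^p)^{2/p}$ and $N^{2/p}\le e$.
\end{proof}

The next lemma is how we verify Definition~\ref{def:acc}.

\begin{lemma}\label{lem:cert}
Let $F$ be any matrix and let $W$ have $r$ orthonormal columns. Put $Y=FW$ and $N=F(I-WW^T)F^T$, and let $Q$ project onto the column space of $Y$. Then $Y$ is $\|N\|$-accurate for $FF^T$. If $Y$ has rank $r$, it is also $\eta$-accurate for $FF^T$ with
\[
\eta=2\|NQ\|+\max\{0,\|N\|-\sigma_r^2(Y)\}.
\]
\end{lemma}
\begin{proof}
We have $FF^T=YY^T+N$. For the first claim, take $\widetilde G=YY^T$. For the second, replace $N$ by $(I-Q)N(I-Q)$, which changes it by at most $2\|NQ\|$. Lower every eigenvalue above $\sigma_r^2(Y)$ to that value, and add $YY^T$ to obtain $\widetilde G$.
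\end{proof}

For the lower bounds we use the cap estimate $\Pr(\langle o,v\rangle\ge z)\le e^{-mz^2/2}$. It holds for $o$ uniform on the unit sphere of $\R^m$, a unit vector $v$, and $0\le z<1$~\cite[Lemma~2.2]{ball}. Taking $z=0.98$ shows that
\begin{equation}\label{eq:cap}
\Pr(o\in\mathcal C)\le e^{-0.48m}\quad\text{for every set $\mathcal C$ of diameter at most }0.2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cov}}
\begin{proof}
Apply Lemma~\ref{lem:cert} with $F=\bar A$, and let $\lambda=\lambda_r(B^TB)$. Then $\|N\|\le\lambda+\eta$ and $\sigma_r^2(Y)\ge\lambda-\eta$. If $\lambda\le4\eta$, the first claim of that lemma suffices. Otherwise, take $w$ in the column space of $W$. Since $(I-WW^T)B^TBw=0$,
\[
\|N\bar Aw\|=\|\bar A(I-WW^T)(\bar A^T\bar A-B^TB)w\|\le\eta\sqrt{\lambda+\eta}\,\|w\|\le\sqrt{5/3}\,\eta\,\|\bar Aw\|.
\]
The second claim gives error at most $(2\sqrt{5/3}+2)\eta\le5\eta$.
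\end{proof}

\subsection{Proof of Lemma~\ref{lem:feat}}
\begin{proof}
Put $E_j=X_j(I-P_j)$. The blocks of $F$ are $F_0=X_0V_0$ and $F_j=E_{j-1}\Phi_j^TV_j$.

{\bf Telescoping.} The matrix $Z_{j-1}\Phi_j^T=S_{j-1}X_j$ consists of the first $k_{j-1}$ rows of $Z_j$. Hence $P_{j-1}\Phi_j^T(I-P_j)=0$, and therefore $E_{j-1}\Phi_j^T(I-P_j)=E_j$. It follows that $E_{j-1}\Phi_j^T\Phi_jE_{j-1}^T=F_jF_j^T+E_jE_j^T$. Together with $X_0X_0^T=F_0F_0^T+E_0E_0^T$, this gives
\begin{equation}\label{eq:tele}
FF^T-G=(X_0X_0^T-G)+\sum_{j=1}^JE_{j-1}(\Phi_j^T\Phi_j-I)E_{j-1}^T-E_JE_J^T .
\end{equation}
We bound the terms through $O(J)$ applications of Markov's inequality. Losing a factor $O(J)$ in each keeps the total failure probability below $0.05$.

{\bf The first map.} A CountSketch with $d_0$ rows estimates $\langle a,a'\rangle$ without bias and with variance at most $2\|a\|^2\|a'\|^2/d_0$. Summing over pairs of points gives
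\begin{equation}\label{eq:cs}
\E\|X_0X_0^T-G\|_F^2\le2(\Tr G)^2/d_0 .
\end{equation}
Also $\E t=(J+1)\Tr G$. So we may assume that $\|X_0X_0^T-G\|\lesssim\Tr G/q$ and $t\lesssim\Tr G$.

{\bf The residuals.} Condition on $X_j$, which is independent of $S_j$, and assume that $X_j\neq0$. Put $H=X_j^TX_j$ and $\rho=\kappa\|X_j\|_F^2/k_j$. For each row $z_i^T$ of $Z_j$, let $u_i=k_j^{-1/2}(H+\rho I)^{-1/2}z_i$. These vectors are independent and linear in the signs. Since $\E z_iz_i^T=H$, we have $\E\|u_i\|^2\le1/\kappa$. Lemmas~\ref{lem:rud} and~\ref{lem:max} apply with $\alpha=1$ and $\gamma\lesssim1/\kappa$. For a suitable $\kappa\lesssim1$, we may therefore assume that $\|\sum_i(u_iu_i^T-\E u_iu_i^T)\|\le1/2$.

If $Z_jw=0$, testing this bound on $(H+\rho I)^{1/2}w$ gives $w^THw\le\frac12(w^THw+\rho\|w\|^2)$. Consequently
\begin{equation}\label{eq:res}
\|E_j\|^2\le\rho\lesssim t/k_j .
\end{equation}
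In particular, the last term of~\eqref{eq:tele} has norm $\lesssim t/q$.

{\bf The Hadamard maps.} Condition on $E=E_{j-1}$, which is independent of $\Phi_j$. After the sign flips and the Hadamard transform, each of its $d_{j-1}$ columns is linear in the signs and has expected squared norm $\|E\|_F^2/d_{j-1}$. Lemma~\ref{lem:max} bounds the largest of these squared norms in expectation. Given the signs, the columns $u_i$ of $E\Phi_j^T$ are independent, and $\sum_i\E u_iu_i^T=EE^T$. Apply Lemma~\ref{lem:rud} and average over the signs by Jensen's inequality:
\[
\E\|E(\Phi_j^T\Phi_j-I)E^T\|\lesssim\frac{\|E\|_F^2}{d_{j-1}}+\frac{\|E\|\,\|E\|_F}{\sqrt{d_{j-1}}}.
\]
By Markov's inequality conditional on $E$, we may assume such a bound for the norm itself. Now use $\|E\|_F^2\le t$, the bound~\eqref{eq:res}, $d_{j-1}\ge q$ and $k_{j-1}d_{j-1}=q^2$. The right side is $\lesssim t/q$. Summing in~\eqref{eq:tele} completes the proof.
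\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The estimates $\widehat C_j$ need not be within $\tO(t/q)$ of $F^TF$ in spectral norm, so Lemma~\ref{lem:cov} is not enough. The following lemma shows that errors involving directions of small variance affect the scores only to second order.

\begin{lemma}\label{lem:pert}
Let $C=F^TF$, let $\widehat C$ be symmetric, and let $\tau>0$ and $0<\delta\le1/10$. Define
\[
L=(C+\tau I)^{1/2},\qquad T=C^{1/2}L^{-1},\qquad\Delta=L^{-1}(\widehat C-C)L^{-1},
\]
and assume that
\begin{equation}\label{eq:two}
\|\Delta\|\le\delta,\qquad\|T\Delta T\|\le\delta^2 .
\end{equation}
Let $W$ hold $r$ leading eigenvectors of $\widehat C$, and assume that $\lambda=\lambda_r(\widehat C)\le6\tau$. Then $FW$ is $7\tau$-accurate for $FF^T$. If also $\lambda\ge\tau$, it is $O(\delta^2\tau)$-accurate.
\end{lemma}
\begin{proof}
Use $Y,N,Q$ from Lemma~\ref{lem:cert}, and put $\nu=\|N\|$. The matrix $T$ is symmetric and $\|T\|\le1$. By~\eqref{eq:two},
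\begin{equation}\label{eq:loew}
0.9L^2\preceq\widehat C+\tau I\preceq1.1L^2 .
\end{equation}
If $W^Tx=0$, this gives $\|Lx\|^2\le8\tau\|x\|^2$. Hence $\nu\le7\tau$, which proves the first claim.

Now let $\lambda\ge\tau$. Say that a vector $x$ has \emph{size} $\varsigma$ if $Lx=Tu+u'$ for some $u,u'$ with $\|u\|\le\varsigma$ and $\|u'\|\le\delta\varsigma$. If $x_1,x_2$ have sizes $\varsigma_1,\varsigma_2$, then expanding $(Lx_1)^T\Delta(Lx_2)$ gives
\begin{equation}\label{eq:size}
|x_1^T(\widehat C-C)x_2|\le(3\delta^2+\delta^3)\varsigma_1\varsigma_2\le4\delta^2\varsigma_1\varsigma_2 .
\end{equation}
Put $\Lambda=W^T\widehat CW\succeq\tau I$ and $\Pi=LW\Lambda^{-1}W^TL$. By~\eqref{eq:loew}, $\|\Pi\|=\|\Lambda^{-1/2}W^TL^2W\Lambda^{-1/2}\|\le2/0.9\le3$. Since $T^2+\Delta=L^{-1}\widehat CL^{-1}$ and $\widehat CW=W\Lambda$, we have the identities
\begin{equation}\label{eq:id}
L=T^2L+\tau L^{-1},\qquad L^{-1}WW^TL=(T^2+\Delta)\Pi .
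\end{equation}

{\bf Retained directions.} Let $w=WW^Tw$. By~\eqref{eq:id},
\[
Lw=T^2Lw+(T^2+\Delta)\,\tau\Pi L^{-1}w .
\]
Here $\|\tau\Pi L^{-1}w\|\le3\|Lw\|$, so $w$ has size $4\|Lw\|$. By~\eqref{eq:loew}, $\tau\|w\|^2\le0.55\|Lw\|^2$, and hence $\|Fw\|^2\ge0.45\|Lw\|^2$. Thus $Y$ has rank $r$, and $w$ has size $6\|Fw\|$.

{\bf Discarded directions.} Let $z$ be a unit vector and put $x=(I-WW^T)F^Tz$. Then $\|x\|^2=z^TNz\le7\tau$, so $\|Lx\|\le8\tau$. Write $F^Tz=C^{1/2}z'=LTz'$ with $\|z'\|\le1$. By~\eqref{eq:id},
\[
Lx=T^2Lx+\tau Tz'-\tau(T^2+\Delta)\Pi Tz' .
\]
Thus $x$ has size $12\tau$.

{\bf Conclusion.} We apply~\eqref{eq:size} three times. First, $x^T\widehat Cw=0$, so $|z^TNFw|=|x^TCw|\le288\delta^2\tau\|Fw\|$. This means that $\|NQ\|\le288\delta^2\tau$.

Second, a retained unit vector $w$ satisfies $\lambda\le w^T\widehat Cw\le(1+144\delta^2)\|Fw\|^2$. Hence $\sigma_r^2(Y)\ge\lambda-864\delta^2\tau$.

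Third, let $z$ be a leading eigenvector of $N$. Then $Fx=\nu z$ and $\|x\|^2=\nu$, so $\nu^2=x^TCx\le\lambda\nu+576\delta^2\tau^2$. Either $\nu\le\lambda$, or we may divide by $\nu>\tau$. In both cases $\nu\le\lambda+576\delta^2\tau$. Lemma~\ref{lem:cert} now gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the maps $\Phi_j$ and the signs $\xi_i$. This fixes $X$, $M$ and $C=F^TF$, with $\Tr C\le4t$. If $t=0$ or $r\ge K$, the scores are exact for $FF^T$. Assume otherwise.

{\bf Verifying~\eqref{eq:two}.} Fix a level $j$, and use the notation of Lemma~\ref{lem:pert} with $\widehat C=\widehat C_j$ and $\tau=\tau_j$. For one reservoir, put $x=\sqrt t\,g/\|g\|$. Then $\|x\|^2=t$ and $\E xx^T=X^TX$. Given $x$, the vector $R^TRx/k_j$ has mean $x$ and covariance
\[
k_j^{-1}\big(\|x\|^2I+xx^T-2\operatorname{diag}(xx^T)\big)\preceq(2t/k_j)I .
\]
Put $v_\pm=(v\pm v')/2$. The summand in~\eqref{eq:Chat} equals $v_+v_+^T-v_-v_-^T$, and its expectation is $C$. Given $x$, the vectors $v_+$ and $v_-$ have means $M^Tx$ and $0$. Both have covariance at most $\tau I$, because $\|M\|\le2$. Therefore $\E v_\pm v_\pm^T\preceq L^2$.

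For $\Psi=L^{-1}$ or $\Psi=TL^{-1}$, we get
\[
\E\big[\|\Psi v_\pm\|^2\mid x\big]\le4t/\tau+\tau\|\Psi\|_F^2=k_j+\tau\|\Psi\|_F^2 .
\]
In the first case, this is at most $k_j+K\le3q$. In the second, it is at most $k_j+\Tr C/\tau\le2k_j$. Apply Lemma~\ref{lem:max} conditional on all the sampled vectors $x$. Then, for each sign, apply Lemma~\ref{lem:rud} to the $d_j$ independent vectors $\Psi v_\pm/\sqrt{d_j}$. We may take $\alpha=1$, with $\gamma\lesssim k_j/q$ in the first case and $\gamma\lesssim(k_j/q)^2$ in the second. Since $k_j\le q$,
\[
\E\|\Delta\|\lesssim\sqrt{k_j/q},\qquad\E\|T\Delta T\|\lesssim k_j/q .
\]
If $c_0$ is large enough, Markov's inequality gives~\eqref{eq:two} with $\delta=\delta_j$ at all levels together, with probability at least $0.95$.

{\bf The chosen level.} Take $q\ge100\beta$, so that level $0$ is usable. Let $j$ be the level chosen in step~\ref{step:choose} of Algorithm~\ref{alg:enc}. If $j=0$, then $\lambda_r(C)\le4t=\tau_0$. If $j>0$, then $\lambda_r(\widehat C_{j-1})<4\tau_j$, and~\eqref{eq:loew} at level $j-1$ gives $\lambda_r(C)\le5\tau_j$. In both cases,~\eqref{eq:loew} at level $j$ gives $\lambda_r(\widehat C_j)\le6\tau_j$, so Lemma~\ref{lem:pert} applies.

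If $\lambda_r(\widehat C_j)\ge\tau_j$, the error is $O(\delta_j^2\tau_j)=O(\beta t/q)$. Otherwise $j$ is the last usable level. Level $J$ is not usable, so $\delta_j>1/20$, and the error $7\tau_j$ is again $O(\beta t/q)$.

Combining this with Lemma~\ref{lem:feat}, the error for $G$ is $\lesssim\Tr G/q$ with probability at least $0.9$. A power of four $q=\ell(\ln2\ell)^{O(1)}$ makes it at most $\Tr G/\ell$. The costs were computed in Section~\ref{sec:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We describe hard inputs by lists of real points. Each listed point is followed in the stream by its negative, and zero rows are appended to reach length $n$. So the mean is zero. Our inputs have at most $\ell$ nonzero rows and satisfy $1\le\|A\|_F\le\ell$.

To feed such an input to a learner, round each entry toward zero to a multiple of $d^{-2}$ and multiply by $d^2$. Divide the resulting scores by $d^2$. The entries fed in are integers in $[-d^3,d^3]$. Rounding preserves the zero mean, does not increase $\|A\|_F$, and changes $A$ by at most $\sqrt{\ell d}/d^2\le1/\ell$ in Frobenius norm. It thus changes $G$ by at most $2\Tr G/\ell$. So a successful run is $\eta$-accurate for the real input, with
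\begin{equation}\label{eq:eta}
\eta=3\Tr G/\ell .
\end{equation}
Let $b$ be the largest even integer not exceeding $\ell/10^4$. We treat the cases $r\le b$ and $r>b$ with one lemma each.

\begin{lemma}[Reading a row from scores]\label{lem:read}
Let $r\le b$, and let $o_1,\dots,o_b\in\R^{d-b}$ be orthonormal. Suppose that the learner has read the list $(e_1;o_1),\dots,(e_b;o_b)$. Let $(u_j)$ be at most $2b$ orthonormal vectors whose span contains every $o_i$. From the state, the random string, $(u_j)$ and an index $i$, one can compute $\hat o_i$ such that $\|\hat o_i-o_i\|\le0.1$ with probability at least $2/3$. For a deterministic learner, this always holds.
\end{lemma}
\begin{proof}
Fix a set $\mathcal S\subseteq\{1,\dots,b\}$ of size $r$ that contains $i$. Continue the list with $(e_h;0)$ for $h\in\mathcal S$ and with all $(0;u_j)$. Then $\Tr G\le10b$, so $\eta\le0.003$.

The plane spanned by $(e_h;0)$ and $(0;o_h)$ is invariant under $\frac12A^TA$, which acts there as
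\[
\begin{pmatrix}2&1\\1&2\end{pmatrix}\ \text{ if }h\in\mathcal S,\qquad
\begin{pmatrix}1&1\\1&2\end{pmatrix}\ \text{ if }h\notin\mathcal S .
\]
On the orthogonal complement of these planes, its norm is at most $1$. So $G$ has $r$ eigenvalues equal to $6$, and the others are at most $3+\sqrt5$. The leading principal directions are $(e_h;o_h)/\sqrt2$ for $h\in\mathcal S$. Hence the entry of $G_r$ for the points $(e_i;0)$ and $(0;u_j)$ is $\langle o_i,u_j\rangle/2$. By~\eqref{eq:gap}, a successful run has $\|G_r-YY^T\|\le9\eta$. In that case,
\[
\hat o_i=2\sum_j\big\langle f(e_i;0),f(0;u_j)\big\rangle\,u_j
\]
is within $18\eta<0.1$ of $o_i$.
\end{proof}

Fix the absolute constant $\theta$ by $2e^2\theta=(2e)^{-8}$.

\begin{lemma}[Products on rectangles]\label{lem:rect}
Let $m\ge\max\{2k,30\}$, and let $U,V$ be independent $k\times m$ standard Gaussian matrices. For all measurable sets $\mathcal A,\mathcal B$ and every $H\in\R^{k\times k}$,
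\[
\Pr\big(U\in\mathcal A,\ V\in\mathcal B,\ \|UV^T-H\|_F\le\theta k\sqrt m\big)\le\tfrac12\Pr(\mathcal A)\Pr(\mathcal B)+3e^{-km/20}.
\]
\end{lemma}
\begin{proof}
Assume that $\Pr(\mathcal A)>0$. For fixed $V$, let $\mathcal E(V)$ be the event $\|UV^T-H\|_F\le\theta k\sqrt m$. Let $\mathcal H$ be the set of $V$ with $\Pr(\mathcal E(V)\mid U\in\mathcal A)\ge1/2$. The left side of the claim is at most $\frac12\Pr(\mathcal A)\Pr(\mathcal B)+\Pr(\mathcal A)\Pr(\mathcal H)$. It suffices to assume $\Pr(\mathcal H)>e^{-km/20}$ and prove $\Pr(\mathcal A)\le3e^{-km/4}$.

{\bf Selecting matrices.} Put $h=\lfloor m/(2k)\rfloor\ge m/(4k)$. We choose $V_1,\dots,V_h\in\mathcal H$ in turn. Call a row \emph{fresh} if its squared distance from the span of all earlier rows, in its own matrix and the preceding ones, is at least $m/8$. That span has dimension at most $m/2$. For a Gaussian row, the squared distance is a $\chi^2$ variable with at least $m/2$ degrees of freedom. Applying Markov's inequality to $\exp(-\frac32\chi^2)$, the row fails to be fresh with conditional probability at most $e^{3m/16}4^{-m/4}\le e^{-0.159m}$.

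So a Gaussian matrix has fewer than $k/2$ fresh rows with probability at most $2^ke^{-0.159km/2}\le e^{-km/20}<\Pr(\mathcal H)$. We can therefore choose every $V_i\in\mathcal H$ with at least $k/2$ fresh rows. Fix these matrices.

{\bf Few of the events can occur.} Expose the vectors $Uv$ in order, as $v^T$ runs through the chosen rows. If the row is fresh, then $Uv$ is conditionally Gaussian with covariance $\sigma^2I_k$, where $\sigma^2\ge m/8$. For every fixed $y\in\R^k$,
\[
\E\Big[\exp\Big(-\frac{\|Uv-y\|^2}{\theta^2m}\Big)\Bigm|\text{past}\Big]\le\Big(1+\frac{2\sigma^2}{\theta^2m}\Big)^{-k/2}\le(2\theta)^k .
\]
Let $\mathcal I$ be a set of at least $h/4$ indices. Multiply these exponentials over the fresh rows of the $V_i$ with $i\in\mathcal I$, taking for $y$ the corresponding column of $H$. If all $\mathcal E(V_i)$ with $i\in\mathcal I$ occur, the product is at least $e^{-k^2|\mathcal I|}$. By Markov's inequality, this has probability at most $(2e^2\theta)^{k^2|\mathcal I|/2}\le(2e)^{-k^2h}$. There are at most $2^h$ sets $\mathcal I$. Hence at least $h/4$ of the events occur with probability at most $e^{-k^2h}\le e^{-km/4}$.

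Given $U\in\mathcal A$, the expected number of events is at least $h/2$. So at least $h/4$ of them occur with conditional probability at least $1/3$. This proves $\Pr(\mathcal A)\le3e^{-km/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Short codes, $r\le b$.} Let $u_1,\dots,u_b$ be fixed coordinate vectors, and let $o_1,\dots,o_b$ be a uniformly random orthonormal basis of their span. Compute every $\hat o_i$ of Lemma~\ref{lem:read}, restarting from the same state each time. In expectation, at least $2b/3$ estimates are within $0.1$. So at least $b/2$ are within $0.1$ with probability at least $1/3$. Fix a random string for which this remains true.

A state now determines all the $\hat o_i$. Fix a state and a set of $b/2$ indices, and expose the corresponding $o_i$ one at a time. Each is uniform on the unit sphere of a subspace of dimension at least $b/2$. By~\eqref{eq:cap}, all are within $0.1$ of their estimates with probability at most $e^{-0.12b^2}$. A union bound gives $1/3\le2^{s+b}e^{-0.12b^2}$. Hence $s=\Omega(\ell^2)$.

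{\bf Long codes, $r>b$.} Let $c_1\le1$ be a small constant chosen below, and put
\[
c_2=(\theta/96)^2,\qquad m=\lceil r/c_1\rceil,\qquad k=\min\{\lfloor r/2\rfloor,\lfloor c_2\ell^2/m\rfloor\}.
\]
With $c=c_1c_2/2$, we have $m\le d$ and $k\ge1$. Moreover, $c_2\ell^2\ge km\ge\min\{r^2/3,c_2\ell^2/2\}=\Omega(\ell^2)$.

Draw $U,V$ as in Lemma~\ref{lem:rect}. List the rows of $U$ and then those of $V$, padded to dimension $d$. With probability at least $0.99$, both $\|U\|_F^2$ and $\|V\|_F^2$ lie in $[km/2,2km]$. Outside this event we need no guarantee, and entries out of range are clipped. Within it, $\Tr G\le8km$, and~\eqref{eq:eta} gives $\eta\le\theta\sqrt{km}/4$.

The input has rank at most $2k\le r$, so a successful run has $\|G-YY^T\|\le2\eta$ by~\eqref{eq:weak}. The score matrices $Y_U,Y_V\in\R^{k\times r}$ of the two lists then satisfy
\begin{equation}\label{eq:YUV}
\|Y_UY_V^T-UV^T\|_F\le2\eta\sqrt k\le\tfrac12\theta k\sqrt m,\qquad
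\|Y_U\|_F^2,\ \|Y_V\|_F^2\le2km+2k\eta\le3km .
\end{equation}
Round the entries of $Y_U$ and $Y_V$, independently and without bias, to adjacent multiples of $\zeta=\theta/20$. Call the results $\widehat Y_U$ and $\widehat Y_V$. If either matrix violates its norm bound in~\eqref{eq:YUV}, replace its result by zero. Each rounding has variance at most $\zeta^2/4$. Under~\eqref{eq:YUV},
\[
\E\|\widehat Y_U\widehat Y_V^T-Y_UY_V^T\|_F^2\le\tfrac32k^2m\zeta^2+\tfrac1{16}k^2r\zeta^4\le2k^2m\zeta^2 .
\]
So the rounding changes the product by more than $\frac12\theta k\sqrt m$ with probability at most $0.02$. Altogether,
\begin{equation}\label{eq:succ}
\Pr\big(\|UV^T-\widehat Y_U\widehat Y_V^T\|_F\le\theta k\sqrt m\big)\ge0.6 .
\end{equation}
Fix the random string and the rounding coins so that~\eqref{eq:succ} still holds.

Each rounded matrix is a point of $\zeta\mathbb Z^{kr}$ of norm at most $2\sqrt{km}$. The cubes of side $\zeta$ around these points lie in the ball of radius $3\sqrt{km}$. Comparing volumes, there are at most $(18\pi e\,m/(\zeta^2r))^{kr/2}$ such points. Since $r/m\le c_1$, this is at most $e^{km/100}$ when $c_1$ is small enough.

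Label $(U,V)$ by the state after $U$, the final state, $\widehat Y_U$ and $\widehat Y_V$. There are at most $2^{2s}e^{km/50}$ labels. A label fixes the encoder. Having that label therefore imposes one condition on $U$ alone and another on $V$ alone. Namely, $U$ must lead to the first state and give $\widehat Y_U$, and $V$ must lead from the first state to the second and give $\widehat Y_V$. So the labels partition the inputs into product sets. Apply Lemma~\ref{lem:rect} to each with $H=\widehat Y_U\widehat Y_V^T$, and sum:
\[
0.6\le\tfrac12+3\cdot2^{2s}e^{km/50-km/20}.
\]
Hence $s=\Omega(km)=\Omega(\ell^2)$. For $P$ passes, the label records $2P$ states, and the same argument gives $Ps=\Omega(\ell^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
{\bf Short codes, $r\le b$.} Let $(o_i)$ be a uniformly random orthonormal $b$-tuple in $\R^{d-b}$, and label it by the state in Lemma~\ref{lem:read}. If $(o_i)$ and $(o_i')$ share a label, apply that lemma with an orthonormal basis of their joint span. Both tuples give the same estimates, so $\|o_i-o_i'\|\le0.2$ for all $i$. Exposing the vectors in turn and using~\eqref{eq:cap}, each label has probability at most $e^{-0.48b(d-2b)}$. There are at most $2^s$ labels, so $s=\Omega(d\ell)$.

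{\bf Long codes, $r>b$.} Put $k=b/2$. Consider lists $(U,V)$ made of two orthonormal $k$-tuples $U=(u_i)$ and $V=(v_i)$ in $\R^d$. The rank is at most $r$ and $\Tr G=2b$, so $\eta\le0.001$. By~\eqref{eq:weak}, the encoder preserves every inner product of listed points to within $0.002$.

Fix a $0.05$-net of the ball of radius $2$ in $\R^r$ with at most $81^r$ points. Label $U$ using the run on $(U,U)$. The label consists of the state after the first copy, the final state, and a nearest net point to each $f(u_i)$.

If $U$ and $V$ share a label, then the run on $(U,V)$ reaches the same two states and has the same encoder. Consequently
\[
\|u_i-v_i\|^2\le\|f(u_i)-f(v_i)\|^2+0.008\le0.018<0.2^2\quad\text{for all }i .
\]
By~\eqref{eq:cap}, a uniformly random $U$ has any given label with probability at most $e^{-0.48k(d-k)}$. Thus $2^{2s}81^{kr}\ge e^{0.48k(d-k)}$. Since $r\ln81\le0.22d$ and $k\le d/10^4$, we obtain $s=\Omega(kd)=\Omega(d\ell)$.
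\end{proof}

\section{Conclusions}
For the purpose of learning hash functions, the $O(d\ell)$ words of OSH and FROSH can be reduced to $\tO(\ell^2)$ bits with the same score guarantee. No randomized learner can use $o(\ell^2)$ bits, and no deterministic learner can use $o(d\ell)$ bits. Our guarantee concerns the real scores of the training points. As in~\cite{chen}, we prove no bound on retrieval quality after signs are taken. We have not optimized the logarithmic factors of LOSH or tested it empirically, and it remains open whether those factors can be removed.

\end{document}
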